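\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cp}{\mathcal{R}^{\mathrm{cp}}}
\newcommand{\bigo}{\widetilde{\mathcal{O}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\bf\LARGE Weighted Tallying Bandits with Fatigue:\\[4pt] Optimal Regret Exponents via Curvature}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
People often improve at a task as they repeat it, and then get worse as they tire. In a Weighted Tallying Bandit (WTB), such effects are modeled by making an action's loss an unknown function, its \emph{response}, of an unknown weighted count of its plays in the last $m$ timesteps. Malik, Igoe, Li and Singh showed that the complete policy regret (CPR) can be exponential in $m$. They obtained polynomial CPR when repeating one action is essentially optimal, and left the case of fatigue open. We show that curvature of the responses suffices for tractability, with no assumption on the weights, on Lipschitz constants or on the optimal policy. Consider $K$ actions, horizon $T$ and a known bound $M$ on $m$. Up to factors polynomial in $M$ and $\log T$, the minimax CPR is $K^{2/5}T^{3/5}$ when the responses are convex, which allows a warm-up followed by fatigue. It is $K^{1/3}T^{2/3}$ when each response is either convex or concave. Both lower bounds hold already for $m=\mathcal{O}(\log T)$. A single inflection point brings back the exponential dependence on $m$, even for monotone Lipschitz responses. The algorithms that attain the optimal exponents are not computationally efficient. Their first stage is: it recovers any convex or concave function of a nonnegative linear form at every vertex of the Boolean cube, in polynomial time from noisy queries.
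\end{abstract}

\section{Introduction}
An algorithm that assigns tasks to workers, or content to users, changes the people it is learning about. A worker who returns to a task needs a few attempts to warm up. If she is kept on it for too long she tires, and if she is rested she recovers. Recent attempts matter more than old ones, at a rate that the algorithm does not know. A good schedule rotates among workers so that each is used near her sweet spot.

The Weighted Tallying Bandit (WTB) of Malik et al.~\cite{malik23} can express all of this. The loss of an action is an unknown function of an unknown weighted count of its plays in the last $m$ timesteps. The difficulty is that this count can take exponentially many values, and they show that the regret can be exponential in $m$. Their remedy is Repeated Exposure Optimality (REO), a condition under which it is essentially optimal to play one action forever. REO therefore excludes the problems in which a schedule is needed, and their algorithm never has to learn anything about the weights. They single out improvement followed by fatigue as a key open direction.

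We ask when the whole memory effect can be learned, and at what cost. Our contributions are as follows.
\begin{itemize}
\item We give a simple polynomial time procedure that estimates an action's loss after \emph{every} possible history, whenever the loss is a convex or concave function of the weighted count. This yields regret that is sublinear in $T$ and polynomial in the memory, without REO.
\item We determine the optimal exponents. Up to factors polynomial in the memory and in $\log T$, the minimax regret is $K^{2/5}T^{3/5}$ for convex responses, and $K^{1/3}T^{2/3}$ once concave responses are allowed. In particular, the $\sqrt{T}$ rate of unweighted tallying bandits cannot be retained.
\item We show that one inflection point in one response makes the regret exponential in $m$, even if all responses are monotone and $1$-Lipschitz.
\end{itemize}

\section{Problem Formulation}
\subsection{Weighted Tallying Bandit}
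A player chooses actions $a_1,\dots,a_T$ from a set $\X$ of size $K$, where $2\le K\le T$. For $x\in\X$, let $y^{t,x}\in\{0,1\}^m$ have components $y^{t,x}_i=\ind(a_{t-i+1}=x)$. Components that refer to times before the first timestep are zero.

\begin{definition}[Weighted Tallying Bandit~\cite{malik23}]
A WTB with memory $m$ is given by weights $w_x\in(0,1]^m$ and responses $h_x:\R\to[0,1]$, for $x\in\X$. Playing $a_t=x$ incurs the loss $\ell_t=h_x(w_x^\top y^{t,x})$. The player observes a random variable in $[0,1]$ whose conditional mean, given the past, is $\ell_t$.
\end{definition}

\noindent The player knows $K$, $T$ and a bound $M\ge\max\{m,2\}$, but not $m$, the weights or the responses. Our upper bounds also allow zero weights, so each action may have its own memory $m_x\le M$.

Put $n=M-1$ and $\Q=\{0,1\}^n$. If $a_t=x$, the \emph{context} at time $t$ is the pair $(x,u)$, where the \emph{pattern} $u\in\Q$ has $u_i=\ind(a_{t-i}=x)$. The loss depends only on the context, and we denote it by $f_x(u)$. Since there is a second action to fill the gaps, the player can produce any context in $M$ timesteps. We call this a \emph{query} to $f_x(u)$.

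\subsection{Complete Policy Regret}
A policy is an element of $\X^T$. The complete policy regret (CPR) compares the player with the best policy, each being charged the losses generated by its own actions:
\[
\cp=\sum_{t=1}^T\ell_t(a_1,\dots,a_t)-\min_{(x_1,\dots,x_T)\in\X^T}\sum_{t=1}^T\ell_t(x_1,\dots,x_t).
\]
It is always nonnegative. Following~\cite{malik23}, a CPR bound is \emph{statistically efficient} if it is sublinear in $T$ and polynomial in $K$ and the memory. Their Proposition~1 shows that no such bound holds for all WTB problems.

\subsection{Convex \& Inflection-Free Responses}
The usual picture of warm-up and fatigue is a U-shaped curve. Early repetitions help the most, the benefit tapers off, and further repetitions do more and more harm. This is a convex response. Boredom that builds quickly and then saturates is instead a concave response.

\begin{definition}
A WTB is \emph{convex} if each $h_x$ is convex on $[w_{x,1},\|w_x\|_1]$. It is \emph{inflection-free} if each $h_x$ is either convex or concave on that interval. The player is not told which, and the answer may differ between actions.
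\end{definition}

\noindent These conditions are incomparable with REO. Recall that $\alpha$-REO requires an action whose loss under constant play is within $\alpha$ of the smallest loss of any context, and that it gives CPR $\bigo(\sqrt{KT}+MK)+\alpha T$~\cite{malik23}. Now take $m=2$, unit weights and $h_x(z)=z-1$ on $[1,2]$. This problem is convex, it needs $\alpha=1$, and every constant policy has CPR $T-1$. This leads to the following question.
\begin{center}
\emph{Does curvature of the responses alone permit statistically efficient CPR,\\ and if so, at what rate?}
\end{center}

\section{Main Results}
Section~\ref{sec:upper} gives our upper bounds. Section~\ref{sec:lower} shows that their exponents are optimal, and that no inflection point can be allowed.

\subsection{Statistically Efficient Algorithms}\label{sec:upper}
Call $g:\Q\to[0,1]$ a \emph{convex (concave) ridge function} if $g(u)=h(w^\top u)$ for some $w\in[0,\infty)^n$ and some convex (concave) $h:[0,\|w\|_1]\to[0,1]$. In an inflection-free WTB, each $f_x$ is such a function.

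One natural approach is to estimate $w$ and then $h$. But $w$ need not be identifiable, and on the Boolean cube we cannot take small steps to measure a gradient. Another is to fit $g$ on random patterns. This says nothing about rare patterns, and the optimal policy may visit one particular pattern every $m$ timesteps.

We use the following observation. For fixed $z,z'$, the function $t\mapsto h(z+t)-h(z'+t)$ is monotone. Since the weights are nonnegative, any two prefixes $q,q'\in\{0,1\}^i$ and any suffix $v\in\{0,1\}^{n-i}$ therefore satisfy
\begin{equation}\label{eq:suffix}
|g(qv)-g(q'v)|\le\max\big\{|g(q0^{n-i})-g(q'0^{n-i})|,\ |g(q1^{n-i})-g(q'1^{n-i})|\big\}.
\end{equation}
So two suffixes decide whether two prefixes are interchangeable. Algorithm~\ref{alg} merges interchangeable prefixes, one coordinate at a time.

\begin{algorithm}[ht]
\caption{Reconstruction from Two Suffixes}\label{alg}
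\begin{algorithmic}[1]
\Require noisy queries to $g$, accuracy $\eta\in(0,1]$, failure probability $p\in(0,1)$
\State Set $\delta=\eta/(4n)$, and let $R_0$ contain only the empty string.
\For{$i=1,\dots,n$}
\State For each $q\in R_{i-1}\times\{0,1\}$, estimate $g(q0^{n-i})$ and $g(q1^{n-i})$, each by the mean of $\lceil\delta^{-2}\log(640n/(\delta p))\rceil$ queries.
\State Group the strings $q$ by the cell of the planar grid of side $\delta$ that contains their two estimates.
\State Pick one string from each group, and let $\mathrm{rep}(q)$ be the one picked from the group of $q$.
\State Let $R_i$ be the set of picked strings. Abort if $|R_i|>80/\delta$.
\EndFor
\State Define $\widehat g(u)$ as an estimate of $g(r_n)$ from line 3, where $r_0$ is empty and $r_i=\mathrm{rep}(r_{i-1}u_i)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
Let $g$ be a convex or concave ridge function. Algorithm~\ref{alg} makes $\mathcal{O}\big(n^4\eta^{-3}\log\frac{2n}{\eta p}\big)$ queries and runs in time polynomial in this number. With probability at least $1-p$, its output satisfies $\max_{u\in\Q}|\widehat g(u)-g(u)|\le\eta$.
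\end{proposition}

\noindent The proof is in Appendix~\ref{app:prop}. If we reconstruct every $f_x$ and then follow an optimal policy for the estimates, the CPR is $\bigo(KM^5\eta^{-3}+\eta T)$. Tuning $\eta$ gives
\begin{equation}\label{eq:etc}
\E[\cp]=\bigo\big(M^{5/4}K^{1/4}T^{3/4}\big).
\end{equation}
So inflection-free problems are tractable. Our main result gives the right exponents.

\begin{theorem}\label{thm:upper}
Fix $K$, $T$ and $M$.
\begin{enumerate}
\item[(a)] There is an algorithm with $\E[\cp]\le\poly(M,\log T)\,K^{2/5}T^{3/5}$ on every convex WTB.
\item[(b)] There is an algorithm with $\E[\cp]\le\poly(M,\log T)\,K^{1/3}T^{2/3}$ on every inflection-free WTB.
\end{enumerate}
The polynomial is universal. It does not depend on the weights or the responses.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:upper}. We comment on three aspects of the result.

\medskip\noindent\textbf{The Algorithm.} We first run Algorithm~\ref{alg} with the coarse accuracy $\eta=(K/T)^{1/5}$. By minimax duality, it then suffices to do well against any prior on the problems that remain. For this we use Thompson sampling over blocks of about $\eta^{-2}$ actions, and we pause to query a context whenever the posterior is too uncertain about it. Long blocks are needed because each change of plan wastes up to $M$ timesteps. The coarse reconstruction ensures that the information gained in a block grows in proportion to its length.

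\medskip\noindent\textbf{Why The Exponents Differ.} The main step (Lemma~\ref{lem:dec}) shows that if a pattern is better than we believe, then this is visible at other patterns. For a convex response, the finest evidence appears at patterns that plausible optimal policies visit anyway. For a concave response, it may appear only at patterns that are expensive to visit.

\medskip\noindent\textbf{Efficiency.} Theorem~\ref{thm:upper} is a statistical result, and its second stage is not computationally efficient. We have not optimized the polynomial, whose degree in our proof is roughly $100$. The bound~\eqref{eq:etc} has a mild dependence on $M$, and its only costly step is one offline planning problem.

\subsection{Optimality \& The Cost Of An Inflection Point}\label{sec:lower}
Both of the following results hold for randomized algorithms that know $m$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $T\ge C$ and $2\le K\le T$. In each part, there is a memory $m\le C\log T$ for which every algorithm has
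\begin{enumerate}
\item[(a)] $\E[\cp]\ge cK^{2/5}T^{3/5}/\log T$ on some convex WTB with the known weights $w_{x,i}=2^{-i}$;
\item[(b)] $\E[\cp]\ge cK^{1/3}T^{2/3}/\log^4T$ on some WTB whose responses are all concave and monotone.
\end{enumerate}
\end{theorem}

\noindent For these values of $m$, Theorem~\ref{thm:upper} is tight up to logarithmic factors. Hence no bound that is polynomial in the memory can improve on its exponents.

\begin{theorem}\label{thm:hard}
Let $K=2$ and let $m$ be even. Every algorithm has
\[
\E[\cp]\ge\frac{\min\{T,2^m\}}{256m^4}-3m
\]
on some WTB with memory $m$ and $1$-Lipschitz responses of the following form. One response is linear. The other is constant, then linearly decreasing, then constant.
\end{theorem}

\noindent Both theorems are proved in Appendix~\ref{app:lower}. Theorem~\ref{thm:hard} shows that curvature cannot be replaced by monotonicity, unimodality or Lipschitz continuity, or by all three together.

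\section{Related Work}
\textbf{Tallying Settings.} With unit weights, each response has only $m$ relevant values, and CPR $\bigo(mK\sqrt T)$ is achievable~\cite{malik22}; see also~\cite{awasthi22}. Shape constraints have been used when $m=T$ and the weights are again all one~\cite{heidari16,lindner21}. There an action never recovers. To our knowledge, REO~\cite{malik23} was the only condition known to give statistically efficient CPR with arbitrary unknown weights and unknown nonlinear responses.

\medskip\noindent\textbf{Other Models Of Memory.} Models of habituation and satiation~\cite{mintz20,leqi21}, and linear or generalized linear bandits with memory~\cite{clerici,ann26,liu26}, fix a parametric form for the effect of past actions. Our responses are nonparametric.

\medskip\noindent\textbf{Ridge \& Single-Index Bandits.} Convex ridge losses on a convex body admit $\sqrt T$ regret against the best fixed point~\cite{lattimore21}. Thompson sampling for them is analyzed in~\cite{bakhtiari25} for monotone links and in~\cite{li26} for general links. Our domain is discrete, and our comparator is a schedule whose contexts need not minimize any response. By Theorem~\ref{thm:lower}, the rates are different. Single-index bandits~\cite{ma26,dey26} allow other unknown links, but draw their features from a regular distribution.

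\medskip\noindent\textbf{Recovery Of Ridge Functions.} Smooth ridge functions with nonnegative weights can be recovered from queries anywhere in the solid cube~\cite{cohen12}, while signed weights lead to the curse of dimensionality~\cite{doerr}. Proposition~\ref{prop} queries only vertices.

\medskip\noindent\textbf{Techniques.} Classifying prefixes by test suffixes goes back to Angluin~\cite{angluin87}, and merging partial sums layer by layer is used in approximate counting~\cite{gopalan11}. We use the information-theoretic analysis of Russo and Van Roy~\cite{russo16}, with minimax duality as in Bubeck et al.~\cite{bubeck15}. Including the ridge direction in the variable being learned is an idea of Lattimore~\cite{lattimore21}. Bounding an information ratio by excluding finite configurations of functions follows~\cite{bakhtiari25}. Our pigeonhole argument and Lemma~\ref{lem:chain} are noise-tolerant versions of the inference argument of Kane, Lovett and Moran~\cite{klm}. Taking powers to bring a low-rank matrix close to the identity is a standard device~\cite{alon09}.

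\section{Discussion}
We have shown that a WTB with warm-up and fatigue can be learned even though its weights are unknown and its optimal policy is a nontrivial schedule. Among bounds polynomial in the memory, the optimal exponent of $T$ is $3/5$ for convex responses, $2/3$ for inflection-free responses, and $1$ when an inflection point is allowed.

Our results have limitations. We do not know the optimal dependence on $M$, and the algorithms of Theorem~\ref{thm:upper} come from a minimax argument. An explicit algorithm with these exponents, efficient given a planning oracle, would be valuable. We also use different algorithms in the two parts of Theorem~\ref{thm:upper}, and do not know whether one algorithm can achieve both rates. Finally, S-shaped responses are plausible in practice. Theorem~\ref{thm:hard} shows that they require some further assumption, for instance on how flat their tails can be.

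\appendix

\section{Analysis of the Upper Bounds}\label{app:upper}
We treat both parts together. In part (a), let $\beta=1/2$ and let $\G$ be the set of convex ridge functions. In part (b), let $\beta=1$ and let $\G$ also contain the concave ones. For each $g\in\G$ we fix a representation $(h,w)$ with $W=\|w\|_1>0$. By interpolating between the attained values of $w^\top u$, we take $h$ to be continuous and piecewise linear. The \emph{reflection} $u\mapsto\vec1-u$ preserves $\G$, since it replaces $h(z)$ by $h(W-z)$.

The player replaces each observation $r$ by a Bernoulli$(r)$ draw, so we may assume that feedback is Bernoulli. Define
\[
\epsilon=(K/T)^{1/(2+\beta)},\qquad \eta=(K/T)^{1/5},\qquad B=\lfloor\eta^{-2}\rfloor .
\]
Our goal is the bound $\poly(M,\log T)\,T\epsilon$. Each of $K\eta^{-3}$, $B$ and $T/(2B)$ is at most $T\eta^2\le T\epsilon$.

\subsection{Proof of Theorem~\ref{thm:upper}}
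A \emph{block} is a sequence $\pi\in\X^{n+B}$. The contexts $c_1(\pi),\dots,c_B(\pi)$ of its last $B$ steps do not depend on what was played before it. View $f=(f_x)_{x\in\X}$ as a function of the context, and let
\[
\lambda(f)=\min_{\pi}\frac1B\sum_{t=1}^Bf(c_t(\pi)).
\]
Cutting the times $n+1,\dots,T$ into groups of $B$ shows that every policy has total loss at least $T\lambda(f)-n-B$. So it suffices to bound the player's \emph{excess}, the sum of $\ell_t-\lambda(f)$ over its timesteps.

Run Algorithm~\ref{alg} on each $f_x$ with accuracy $\eta$ and $p=1/(KT)$. This takes $\bigo(M^5K\eta^{-3})\le\bigo(M^5T\epsilon)$ timesteps. If the horizon ends first, the theorem is trivial. Otherwise we obtain $\widehat f$ such that, with probability at least $1-1/T$, the true $f$ lies in
\[
\mathcal F=\{f\in\G^K:\|f-\widehat f\|_\infty\le\eta\}.
\]
The failure event adds at most $1$ to the expected excess.

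\begin{lemma}\label{lem:bayes}
For every finitely supported prior on $\mathcal F$, some strategy for the remaining timesteps has expected excess at most $\poly(M,\log T)\,T\epsilon$.
\end{lemma}

\noindent We prove this in Appendix~\ref{app:bayes}. Since feedback is binary, there are finitely many deterministic strategies. Each $f\in\mathcal F$ gives a bounded vector of expected excesses, indexed by these strategies. Choose a finite subset of $\mathcal F$ whose vectors form a $1$-net in the maximum norm. By Lemma~\ref{lem:bayes} and von Neumann's minimax theorem, one randomized strategy meets the bound of the lemma on this whole subset. It thus meets the bound, plus $1$, on all of $\mathcal F$. The player follows this strategy. \done

\subsection{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}
We need two lemmas, proved in Appendices~\ref{app:cover} and~\ref{app:dec}. The first lets us average ridge functions.

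\begin{lemma}\label{lem:cover}
The class $\G$ is covered by $\exp(\mathcal O(n\log(nT)))$ convex subsets of $\R^{\Q}$, every element of which is within $1/T$ of a member of $\G$ in the maximum norm.
\end{lemma}

\noindent The second is the core of the analysis.

\begin{lemma}\label{lem:dec}
Fix any $\bar g:\Q\to[0,1]$ and $\Delta\in(0,1]$. Let $(g,u)$ be a finitely supported random element of $\G\times\Q$ with $g(u)\le\bar g(u)-\Delta$ almost surely. Let $u'$ have the law of $u$ and be independent of $(g,u)$. Define
\[
I=\E\big[(g(u')-\bar g(u'))^2\big],\qquad J=\max_{v\in\Q}\E\big[(g(v)-\bar g(v))^2\big].
\]
Then $I\ge\Delta^{2+\beta}/P$ or $J\ge\Delta^{1+\beta}/P$, where $P=\poly(n,\log(2/\Delta))$.
\end{lemma}

Draw $f$ from the prior, and let $\pi^\star$ be a block that attains $\lambda(f)$. Let $(X,U)=c_\iota(\pi^\star)$, where $\iota$ is uniform on $\{1,\dots,B\}$ and independent of everything else. Let $Z$ consist of $(X,U)$ and the index of the first set from Lemma~\ref{lem:cover} that contains $f_X$. Its entropy is $H=\mathcal O(M\log(MT))$.

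\medskip\noindent\textbf{The strategy.} We play in rounds while at least $n+B$ timesteps remain, and arbitrarily afterwards. Within a round, probabilities and expectations are conditional on the choices and retained observations of earlier rounds. Let $\bar f=\E[f]$ and $g_Z=\E[f_X\mid Z]$, and put $\tau=1/(T\epsilon)$. If some context $(x,v)$ satisfies
\begin{equation}\label{eq:probe}
\E\big[\ind(X=x)(g_Z(v)-\bar f_x(v))^2\big]\ge\tau,
\end{equation}
we query it and retain that one observation. Otherwise we draw a block $\pi$ independently from the posterior law of $\pi^\star$, play it, and retain its last $B$ observations.

Let $\mathcal I$ be the posterior mutual information between $Z$ and the data retained in the round. By the chain rule, the expected sum of $\mathcal I$ over all rounds is at most $H$. In a query round, Pinsker's inequality and~\eqref{eq:probe} give $\mathcal I\ge2\tau$. So query rounds use at most $MHT\epsilon/2$ timesteps in expectation.

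\medskip\noindent\textbf{Information in a block.} Fix $\pi$, and let $r\in\{0,1\}^B$ be the retained observations. Given $f$, they are independent. For $\theta\in\R^B$, the quantity $\sum_t\theta_tf(c_t(\pi))$ ranges over an interval of length at most $2\eta\|\theta\|_1\le2\|\theta\|_2$ as $f$ ranges over $\mathcal F$. Applying Hoeffding's lemma first to $r$ given $f$, and then to $f$, gives
\[
\log\E\exp\big(\theta^\top(r-\E r)\big)\le\|\theta\|_2^2/8+\|\theta\|_2^2/2\le\|\theta\|_2^2 .
\]
Use the Donsker--Varadhan inequality with $\theta=(\E[r\mid Z]-\E r)/2$. It shows that the divergence of the law of $r$ given $Z$ from the law of $r$ is at least $\|\E[r\mid Z]-\E r\|_2^2/4$. A uniformly chosen context $(X',U')$ of $\pi$ has the law of $(X,U)$ and is independent of $Z$. Averaging over $Z$ and $\pi$, and dropping the terms with $X'\ne X$, we get
\begin{equation}\label{eq:info}
\mathcal I\ge\frac B4\sum_xI_x,\qquad\text{where } I_x=\E\big[\ind(X=X'=x)(g_Z(U')-\bar f_x(U'))^2\big].
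\end{equation}

\noindent\textbf{Excess in a block.} We have $\E[\lambda(f)]=\E[f_X(U)]=\E[g_Z(U)]$. So the expected excess of the block is at most $n+BR$, where $R=\E[\bar f_X(U)-g_Z(U)]$. The function $g_Z$ lies in the convex set named by $Z$, so it is within $1/T$ of some $\widetilde g_Z\in\G$.

For $\Delta\in[\epsilon,1]$, let $q_x(\Delta)$ be the probability that $X=x$ and $\widetilde g_Z(U)\le\bar f_x(U)-\Delta$. If it is positive, apply Lemma~\ref{lem:dec} to $(\widetilde g_Z,U)$ conditioned on this event. Since~\eqref{eq:probe} fails for every context and $T^{-2}\le\tau$, we obtain
\[
q_x(\Delta)^2\Delta^{2+\beta}\le2P(I_x+T^{-2})\qquad\text{or}\qquad q_x(\Delta)\Delta^{1+\beta}\le4P\tau ,
\]
with $P=\poly(M,\log T)$. In either case,
\[
\Delta\,q_x(\Delta)\le\sqrt{2P\epsilon^{-\beta}(I_x+T^{-2})}+4P\tau\epsilon^{-\beta}.
\]
Sum over $x$, using Cauchy--Schwarz, $K\epsilon^{-\beta}=T\epsilon^2$ and $K\le T$. This gives
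\[
\Delta\sum_xq_x(\Delta)\le\epsilon\sqrt{2P\Big(T\sum_xI_x+1\Big)}+4P\epsilon .
\]
Now $R\le1/T+\epsilon+\int_\epsilon^1\sum_xq_x(\Delta)\,d\Delta$. Hence $R\le P'\epsilon\,(1+T\sum_xI_x)$ for some $P'=\poly(M,\log T)$. By~\eqref{eq:info}, $BR\le P'\epsilon\,(B+4T\mathcal I)$.

There are at most $T/B$ blocks, so their total expected excess is at most $nT/B+P'T\epsilon(1+4H)$. Adding the query rounds and the last $n+B$ timesteps proves the lemma. \done

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
By passing to $1-g$, it suffices to cover the convex ridge functions. Splitting $h$ at a minimizer, we can write
\[
g(u)=\min h+\sum_j a_j\big(1-w^\top u/t_j\big)_++\sum_jb_j\big(1-w^\top(\vec1-u)/s_j\big)_+ ,
\]
where $t_j,s_j>0$, $a_j,b_j\ge0$, $\sum_ja_j\le1$ and $\sum_jb_j\le1$.

Order the coordinates so that $w_1\ge\dots\ge w_n$, and put $q=4n^2T$. For $i\ge2$, round the ratio $r_i=w_i/w_{i-1}$ (with $0/0=0$) up to the nearest $\widetilde r_i\in\{1/q,2/q,\dots,1\}$. Let $\widetilde w_1=1$ and $\widetilde w_i=\widetilde r_i\widetilde w_{i-1}$. Counting the order, there are at most $n!\,q^n$ possible vectors $\widetilde w$.

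We claim that for each $t>0$ there is $\theta\ge0$ with $|\min\{1,\theta\widetilde w_l\}-\min\{1,w_l/t\}|\le n/q$ for all $l$. If every weight exceeds $t$, take $\theta=1/\widetilde w_n$. Otherwise let $i$ be the first index with $w_i\le t$. Take $\theta=w_1/t$ if $i=1$, and define $\theta$ by $\theta\widetilde w_i=\max\{\widetilde r_i,w_i/t\}$ if $i>1$. For $l<i$, both minima equal $1$. Since $r_i\le w_i/t$ when $i>1$, the number $\theta\widetilde w_i\le1$ is within $1/q$ of $w_i/t$. So for $l\ge i$ we compare two products of at most $n$ factors in $[0,1]$, whose corresponding factors differ by at most $1/q$. This proves the claim.

On $\Q$, a hinge $(1-v^\top u)_+$ with $v\ge0$ is unchanged when the entries of $v$ are capped at $1$. So each hinge above is within $n^2/q=1/(4T)$ of a hinge in the direction $\widetilde w$. Replacing all of them gives a nonnegative convex function of $\widetilde w^\top u$ within $1/(2T)$ of $g$. Dividing by $1+1/(2T)$ gives a convex ridge function with weights $\widetilde w$ within $1/T$ of $g$. The convex ridge functions with fixed weights $\widetilde w$ form a convex set, and its closed $1/T$-neighborhood is also convex. These neighborhoods form the cover. \done

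\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
The plan is to draw many copies of $(g,u)$. If $I$ and $J$ are small, then each function agrees with $\bar g$ at all the drawn points except its own. We show that such a configuration cannot exist. Say that $g$ is \emph{$\delta$-accurate} on a set if $|g-\bar g|\le\delta$ there.

\medskip\noindent\textbf{A pigeonhole bound.} Let $k$ be the least integer with $k\ge\max\{n,100\}$ and $2^k>(k^{10}/\Delta)^n$. Then $k=\mathcal O(n\log(2n/\Delta))$. Consider vectors $d_1,\dots,d_k\in\mathbb Z^n$ with entries at most $8k^8/\Delta$ in absolute value. Their subset sums take at most $(k^{10}/\Delta)^n$ values, so two of them coincide. Hence
\begin{equation}\label{eq:pigeon}
\text{some $d_a$ is a $\{-1,0,1\}$-combination of $d_1,\dots,d_{a-1}$.}
\end{equation}
In particular, there are no vectors $w^1,\dots,w^k$ such that
\begin{equation}\label{eq:tri}
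\langle w^a,d_a\rangle>\sum_{b<a}|\langle w^a,d_b\rangle|\qquad\text{for all }a.
\end{equation}

\noindent\textbf{Left and right points.} Let $g$ be a concave ridge function. Call $u$ \emph{left} for $g$ if $w^\top u$ is at most the smallest maximizer of $h$, and \emph{right} if it is at least the largest maximizer. Reflection exchanges the two notions. Let $\zeta$ be the inverse of the strictly increasing part of $h$, extended linearly to a strictly increasing convex function on $(-\infty,\max h]$. Let $\sigma(c)>0$ be its left derivative at $c$. We use two facts repeatedly.
\begin{itemize}
\item We have $w^\top u\ge\zeta(g(u))$, with equality if $u$ is left.
\item The function $\zeta$ is $\sigma(c)$-Lipschitz below $c$, and grows at rate at least $\sigma(c)$ above $c$.
\end{itemize}
The next two lemmas provide small test sets that depend on $\bar g$ but not on $g$. They are proved in Appendix~\ref{app:tests}.

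\begin{lemma}\label{lem:sides}
For each coordinate $j$ and $\delta>0$, there are a set $S\subseteq\Q$ of size $\mathcal O(k)$ and a partition of $\Q$ into four parts $V_L,V_R,V_0,V_1$ with the following properties. On each of $V_0$ and $V_1$, the function $\bar g$ varies by at most $7k\delta$. If a concave ridge function with $w_j=\max_iw_i$ is $\delta$-accurate on $S$, then every point of $V_L$ is left for it and every point of $V_R$ is right for it.
\end{lemma}

\begin{lemma}\label{lem:level}
For each $c\in\R$ and $\delta>0$, there is a set $S_c\subseteq\Q$ of size $\mathcal O(k^3)$ with the following property. If a concave ridge function $g$ is $\delta$-accurate on $S_c$, then $g(u)\ge c-14k^2\delta$ for every $u$ with $\bar g(u)\ge c$.
\end{lemma}

\noindent\textbf{Reductions.} Conditioning $(g,u)$ on an event of probability $q$ multiplies $I$ and $J$ by at most $q^{-2}$. We condition three times, on events of probability at least $1/2$, $1/n$ and $1/4$, which only affects $P$.

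First, we may assume that $g$ is always concave or always convex. In the convex case, replace $(g,\bar g)$ by $(1-g,1-\bar g)$. Then $g$ is concave, and we are in one of two situations.
\begin{itemize}
\item \emph{Dips:} $g(u)\le\bar g(u)-\Delta$. We must show $I\ge\Delta^3/P$ or $J\ge\Delta^2/P$. Put $\delta_0=\Delta/(100k^2)$.
\item \emph{Peaks:} $g(u)\ge\bar g(u)+\Delta$. We show $I\ge\Delta^{5/2}/P$ or $J\ge\Delta^{3/2}/P$, which suffices for both values of $\beta$. Put $\delta_0=\Delta^{3/4}$.
\end{itemize}
Second, we may assume that a fixed coordinate $j$ always has the largest weight. Apply Lemma~\ref{lem:sides} with this $j$ and accuracy $\delta_0$, to get $S$ and the partition. Third, we may assume that $u$ always lies in one fixed part. If that part is $V_R$, we reflect everything, so that it becomes $V_L$.

\medskip\noindent\textbf{Failure probabilities.} By Markov's inequality, $g$ fails to be $\delta$-accurate at an independent random point with probability at most $J/\delta^2$. If the point has the law of $u$, the probability is at most $I/\delta^2$.

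Now suppose $(g,u)$ carries a possibly random \emph{label} with at most $N$ values. Draw a label, and then two copies $(g,u)$ and $(g',u')$ that are independent given this label. Then
\begin{equation}\label{eq:label}
\Pr\big[|g(u')-\bar g(u')|>\delta\big]\le\sqrt{NI}/\delta .
\end{equation}
Indeed, let label $l$ have probability $p_l$ and conditional failure probability $e_l$. Then $I\ge\delta^2\sum_lp_l^2e_l$, while $\sum_lp_le_l\le(N\sum_lp_l^2e_l)^{1/2}$.

\medskip\noindent\textbf{Case 1: dips.} Let $\delta=\delta_0$ and use the label $\lfloor\bar g(u)/\delta\rfloor$, so that $N\le2/\delta$. Draw $k$ independent triples $(g_a,u_a,u_a')$, where $u_a'$ is a second point with the same label as in~\eqref{eq:label}. Consider the event that each $g_a$ is $\delta$-accurate at $u_a'$, on $S$, and on $\{u_b,u_b'\}\cup S_{\bar g(u_b)}$ for every $b\ne a$. It fails with probability at most $\poly(k)(J/\delta^2+\sqrt{NI}/\delta)$. We show that the event is impossible. This bound is then at least $1$, which gives $J\ge\Delta^2/P$ or $I\ge\Delta^3/P$.

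Suppose the event holds, and order the triples so that $\bar g(u_a)$ is nondecreasing. For $b<a$, Lemma~\ref{lem:level} gives $\bar g(u_b)-14k^2\delta\le g_a(u_a)\le\bar g(u_a)-\Delta$. Hence
\[
\bar g(u_b)\le\bar g(u_a)-\Delta/2 .
\]
This cannot happen within $V_0$ or $V_1$. So the part is $V_L$, and all the drawn points are left for every $g_a$.

Let $d_a=u_a'-u_a$. Fix $a$, let $w^a$ and $\sigma$ belong to $g_a$, and put $c=\bar g(u_a)-\Delta/2+2\delta$. We have $g_a(u_a)\le c$ and $g_a(u_a')\ge c+\Delta/2-4\delta$. So $\langle w^a,d_a\rangle\ge(\Delta/2-4\delta)\sigma(c)$. For $b<a$, the values $g_a(u_b)$ and $g_a(u_b')$ are at most $c$ and differ by at most $3\delta$. So $|\langle w^a,d_b\rangle|\le3\delta\sigma(c)$. Since $\Delta/2-4\delta>3k\delta$, we obtain~\eqref{eq:tri}, a contradiction.

\medskip\noindent\textbf{Case 2: peaks in $V_L$.} Here we use second differences, which lets us work with far fewer labels. Let
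\[
N=\lceil k^4/\sqrt\Delta\rceil,\qquad\delta=N^{-2},\qquad A=8k^2 .
\]
Label $(g,u)$ by the quantile of $\bar g(u)$, breaking ties at random. The label is then uniform on $\{1,\dots,N\}$, and there are $0=t_0\le\dots\le t_N=1$ such that label $l$ implies $\bar g(u)\in[t_{l-1},t_l]$.

Draw $k$ independent labels $l_a$, and for each of them three conditionally independent copies of $(g,u)$. Name the three points $u_a,u_a',u_a''$ so that $\bar g(u_a')$ is the middle value, and $\bar g(u_a)$ is at least as close to it as $\bar g(u_a'')$ is. Let $g_a$ be the function drawn with $u_a$. There is then an integer multiple $\rho_a\in[0,1]$ of $\delta$ with
\begin{equation}\label{eq:rho}
\big|\bar g(u_a)-(1+\rho_a)\bar g(u_a')+\rho_a\bar g(u_a'')\big|\le\delta .
\end{equation}
Put $d_a=u_a-(1+\rho_a)u_a'+\rho_au_a''$. The vectors $N^2d_a$ are integral, with entries at most $2N^2\le8k^8/\Delta$ in absolute value. So~\eqref{eq:tri} cannot hold for the $d_a$.

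Fix $a$, let $w^a,\zeta,\sigma$ belong to $g_a$, and put $c=\bar g(u_a)+4\delta\le g_a(u_a)$. Call a label $l$ \emph{bad} for $a$ if $l=l_a$, or if $l<l_a$ and
\[
t_l-t_{l-1}>A/N\qquad\text{or}\qquad\sigma(t_l)-\sigma(t_{l-1})>A\sigma(c)/N .
\]
Summed over $l<l_a$, the two left-hand sides are at most $1$ and $\sigma(c)$ respectively. So the fraction of bad labels is at most $1/N+2/A\le3/A$.

Consider the event that the following hold for all $a$ and all $b\ne a$: the label $l_b$ is not bad for $a$; the function $g_a$ is $\delta_0$-accurate on $S$; and $g_a$ is $\delta$-accurate at $u_a',u_a'',u_b,u_b',u_b''$. Taking a union bound over all $3k$ drawn copies, it fails with probability at most
\[
3/8+\poly(k)\big(J/\delta_0^2+I/\delta^2+\sqrt{NI}/\delta\big).
\]
We show that it is impossible. This gives $J\ge\Delta^{3/2}/P$ or $I\ge N^{-5}/\poly(k)\ge\Delta^{5/2}/P$.

Suppose the event holds, and order the groups by label. All the drawn points are left for every $g_a$. Let $t=(1+\rho_a)g_a(u_a')-\rho_ag_a(u_a'')$. By~\eqref{eq:rho} and accuracy, $t\le c$. Convexity of $\zeta$ gives $(1+\rho_a)\zeta(g_a(u_a'))\le\zeta(t)+\rho_a\zeta(g_a(u_a''))$. Therefore
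\[
\langle w^a,d_a\rangle\ge\zeta(g_a(u_a))-\zeta(t)\ge(\Delta-4\delta)\sigma(c).
\]
Now let $b<a$ and $l=l_b$, so that $t_l\le\bar g(u_a)$. The number $\langle w^a,d_b\rangle$ is the combination of the values of $\zeta\circ g_a$ at $u_b,u_b',u_b''$ with coefficients $1,-(1+\rho_b),\rho_b$. Replacing $g_a$ by $\bar g$ changes it by at most $4\delta\sigma(c)$. On $[t_{l-1},t_l]$, write $\zeta$ as an affine function of slope $\sigma(t_{l-1})\le\sigma(c)$ plus a remainder that vanishes at $t_{l-1}$. The remainder lies between $0$ and
\[
(t_l-t_{l-1})\big(\sigma(t_l)-\sigma(t_{l-1})\big)\le A^2\delta\sigma(c).
\]
By~\eqref{eq:rho}, the affine part contributes at most $\delta\sigma(c)$ in absolute value. So $|\langle w^a,d_b\rangle|\le(5+2A^2)\delta\sigma(c)$. Since $\Delta\ge k^8\delta$ and $k\ge100$, we have $\Delta-4\delta>k(5+2A^2)\delta$. This gives~\eqref{eq:tri}, a contradiction.

\medskip\noindent\textbf{Case 3: peaks in $V_0$ or $V_1$.} Now the points may lie on both sides of the maximum, but $\bar g(u)$ is confined to an interval of length $7k\Delta^{3/4}$. Let
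\[
s=(n+1)^{13}+1,\qquad\theta=\Delta^{1/12}/(3^{12}s),\qquad\delta=\theta\Delta/8 .
\]
Cut that interval into $N\le8k\Delta^{3/4}/\delta$ pieces of length at most $\delta$, and label by the piece that contains $\bar g(u)$. Draw one label, and $s$ conditionally independent copies $(g_a,u_a)$. We show that it is impossible for every $g_a$ to be $\delta$-accurate at all $u_b$ with $b\ne a$. By~\eqref{eq:label}, we then have $s^2\sqrt{NI}/\delta\ge1$, and so
\[
I\ge\frac{\delta^3}{8ks^4\Delta^{3/4}}\ge\frac{\Delta^{5/2}}{P}.
\]

Suppose all these accuracies hold. Fix $a$, let $(h,w)$ represent $g_a$, and put $z=w^\top u_a$. For $b\ne a$, the drops $g_a(u_a)-g_a(u_b)$ all lie in an interval $[D,D+3\delta]$ with $D\ge\Delta/2$. Let $\alpha$ be the distance from $z$ to the nearest $w^\top u_b$ below it, and $\alpha'$ the distance to the nearest one above it. A distance is infinite if there is no such point. After a reflection for this $a$, we may assume $\alpha\le\alpha'$.

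By concavity, on each side of $z$ the drop divided by the distance is nondecreasing in the distance. Since $(D+3\delta)/D\le1+\theta$, all the distances below $z$ lie in $[\alpha,(1+\theta)\alpha]$, and all those above lie in $[\alpha',(1+\theta)\alpha']$. The same monotonicity gives $1\ge h(z)-h(0)\ge zD/\alpha$, so $z/\alpha\le2/\Delta$.

Obtain $w'$ from $w$ by replacing every entry larger than $z$ with zero. Then $w'^\top v=w^\top v$ whenever $w^\top v\le z$, and $0\le w'^\top v\le nz$ for all $v\in\Q$. Define
\[
p_a(v)=\Big(1-\frac{z-w'^\top v}{\alpha}\Big)\Big(1-\frac{w^\top v-z}{\alpha'}\Big)^{12}.
\]
Then $p_a(u_a)=1$. If $w^\top u_b<z$, then $|p_a(u_b)|\le3^{12}\theta\le1/s$. If $w^\top u_b>z$, then $|p_a(u_b)|\le(3n/\Delta)\theta^{12}\le1/s$. Undoing the reflection does not change the degree of $p_a$.

The $s\times s$ matrix $(p_a(u_b))$ is therefore strictly diagonally dominant, so the $p_a$ are linearly independent. But the polynomials of degree at most $13$ in $n$ variables span a space of dimension at most $(n+1)^{13}<s$. This contradiction finishes the last case. \done

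\subsection{Proofs of Lemmas~\ref{lem:sides} and~\ref{lem:level}}\label{app:tests}
Both proofs use a few points of a set to locate all of it along an unknown direction. The following lemma, proved in Appendix~\ref{app:chain}, supplies these points.

\begin{lemma}\label{lem:chain}
Each nonempty $V\subseteq\Q$ has a nonempty subset $C(V)$ of at most $2k$ points with the following property. Let $g$ be a concave ridge function and let $c\le\max h$. Suppose that $g$ is $\delta$-accurate on $C(V)$, and that every point of $C(V)$ is left and has $g\le c$. Then every $u\in V$ satisfies
\[
\min_{v\in C(V)}w^\top v-4k\delta\sigma(c)\ \le\ w^\top u\ \le\ \max_{v\in C(V)}w^\top v+4k\delta\sigma(c).
\]
\end{lemma}

\noindent We set $C(\emptyset)=\emptyset$, and write $e_i$ for the $i$th unit vector.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:sides}.} We treat the half cube $\{u_j=0\}$. The other half is its reflection, and supplies $V_1$ and the rest of $V_L$ and $V_R$.

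Let $u^\circ$ maximize $\bar g$ on this half, and let $V_0$ consist of its points with $\bar g(u)>\bar g(u^\circ)-7k\delta$. Put each other point $u$ of the half in $V_R'$ if
\[
\bar g(u+e_j)<\min\{\bar g(u),\ \bar g(u^\circ+e_j)\}-2\delta,
\]
and in $V_L'$ otherwise. The test set contains $u^\circ$, the set $C(V_L')$, the subset of $V_R'$ given by the reflected version of Lemma~\ref{lem:chain}, and the translates of all these points by $e_j$.

Let $v$ belong to one of these two subsets. Then $a=g(u^\circ)-g(v)\ge(7k-2)\delta>4n\delta$. There are two possibilities.
\begin{itemize}
\item Suppose $w^\top v<w^\top u^\circ$. Then $v$ is left. Also $w^\top(v+e_j)$ lies between $w^\top v$ and $w^\top(u^\circ+e_j)$. So $g(v+e_j)\ge\min\{g(v),g(u^\circ+e_j)\}$ by concavity, and accuracy gives $v\in V_L'$.
\item Suppose $w^\top v>w^\top u^\circ$. Then $v$ is right, and concavity gives $g(v+e_j)\le g(u^\circ+e_j)-a$. Beyond $w^\top v$ the slope of $h$ is at most $-a/W$, and $w_j\ge W/n$. So also $g(v+e_j)\le g(v)-a/n$. Since $a/n>4\delta$, accuracy gives $v\in V_R'$.
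\end{itemize}
Hence every point of $C(V_L')$ is left. These points have $g\le c:=\bar g(u^\circ)-(7k-1)\delta$, and $c+4k\delta\le g(u^\circ)\le\max h$. By Lemma~\ref{lem:chain}, every $u\in V_L'$ satisfies
\[
w^\top u\le\zeta(c)+4k\delta\sigma(c)\le\zeta(c+4k\delta)\le\zeta(\max h).
\]
So $u$ is left. By the reflected argument, every point of $V_R'$ is right. \done

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:level}.} Let $c_r=c-7kr\delta$. For $0\le r\le n$ and $1\le i\le n$, define
\[
V_{r,i}=\{v\in\Q:\ v_i=0,\ \ \bar g(v)<c_{r+1},\ \ \bar g(v+e_i)\ge c_r\}.
\]
Let $S_c$ contain $\vec0$, all the sets $C(V_{r,i})$ and $C(V_{r,i})+e_i$, and the points given by the reflected construction.

Suppose that $\bar g(u)\ge c$ and $g(u)<c_{n+2}$. We derive a contradiction, which suffices because $7k(n+2)\le14k^2$. By concavity, $h\le g(u)$ on all of $[0,w^\top u]$ or on all of $[w^\top u,W]$. By reflection, assume the former. Then $\bar g(\vec0)\le g(u)+\delta<c_{n+1}$.

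Walk from $u$ to $\vec0$ by clearing one bit at a time. In at most $n$ steps, $\bar g$ falls below all $n+2$ levels $c_0,\dots,c_{n+1}$. So some step crosses two consecutive levels. That is, there are $r$, $i$ and $v\in V_{r,i}$ with $v+e_i\le u$ coordinatewise.

Put $c'=c_{r+1}+\delta$. Each $v'\in C(V_{r,i})$ has $g(v')\le c'$ and $g(v'+e_i)\ge c_r-\delta\ge c'+4k\delta$. So $v'$ is left, and $w^\top(v'+e_i)\ge\zeta(c')+4k\delta\sigma(c')$. Lemma~\ref{lem:chain} now gives
\[
w^\top u\ge w^\top v+w_i\ge\min_{v'\in C(V_{r,i})}w^\top(v'+e_i)-4k\delta\sigma(c')\ge\zeta(c').
\]
Since $h(0)<c'\le\max h$, the point $\zeta(c')$ lies in $[0,w^\top u]$ and $h(\zeta(c'))=c'>g(u)$. This is a contradiction. \done

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Scan $V$ in nondecreasing order of $\bar g$, and keep the first point $v_0$. Having kept $v_0,\dots,v_t$, keep the next scanned point $u$ unless $u-v_t$ is a $\{-1,0,1\}$-combination of $v_1-v_0,\dots,v_t-v_{t-1}$. By~\eqref{eq:pigeon}, at most $k$ points are kept. Since $v_t-v_0$ is the sum of those differences, every $u\in V$ can be written as
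\[
u=v_0+\sum_t\gamma_t(v_t-v_{t-1}),\qquad\gamma_t\in\{0,1,2\}.
\]
Under the hypotheses, $g(v_t)\ge g(v_{t-1})-2\delta$, and both points are left with $g\le c$. So $w^\top(v_t-v_{t-1})\ge-2\delta\sigma(c)$, and hence $w^\top u\ge w^\top v_0-4k\delta\sigma(c)$. A second scan, in nonincreasing order of $\bar g$, gives the upper bound in the same way. Let $C(V)$ consist of the points kept in either scan. \done

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:hard}}\label{app:lower}
All the problems below have Bernoulli feedback with means in $[1/4,3/4]$. We specify each $h_x$ on $[w_{x,1},\|w_x\|_1]$ and extend it by constants. We compare a base problem, with expectation $\E_0$, to an alternative problem. The divergence between two such Bernoulli laws is at most $6$ times the squared difference of their means. So, by the chain rule and Pinsker's inequality, the probabilities of any event in the two problems differ by at most $1/4$ whenever
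\begin{equation}\label{eq:kl}
6\,\E_0\sum_{t=1}^T\big(\ell_t^{\mathrm{base}}-\ell_t^{\mathrm{alt}}\big)^2\le1/8 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
We construct a strongly convex problem in which every policy that uses only two actions is optimal up to a constant. Let $m=\lceil\log_2T\rceil+14$ and $w_{x,i}=2^{-i}$. When $x$ is played at time $t$, call
\[
s=2w_x^\top y^{t,x}-1=\sum_{l=1}^{m-1}2^{-l}\,\ind(a_{t-l}=x)\in[0,1)
\]
its state. In the base problem, every action has loss $1/2+\varphi(s)$, where $\varphi(s)=(1-s)(1-3s)/4$.

Consider idealized states $(s_x)_{x\in\X}$ that start at any probability vector. When $a$ is played, $s_a$ becomes $(1+s_a)/2$ and the other states are halved. The states remain a probability vector. In this step, the potential $1-\sum_xs_x^2\in[0,1]$ changes by
\[
\tfrac34\sum_xs_x^2-\tfrac12s_a-\tfrac14\ \le\ \tfrac34\big(s_a^2+(1-s_a)^2\big)-\tfrac12s_a-\tfrac14=2\varphi(s_a).
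\]
Equality holds if at most one other action has a positive state. At time $t$, the true and idealized states differ by at most $2^{1-\min\{t,m\}}$. These errors sum to at most $3$, and $\varphi$ is $1$-Lipschitz on $[0,1]$. Hence every policy has total loss at least $T/2-4$. A policy that uses only two actions has total loss at most $T/2+4$, as we see by starting the idealized states on one of them.

Let $N=2^r$ be the least power of two that is at least $2^{10}(T/K)^{1/5}$, and put $\epsilon=1/(16N^2)$. Note that $r+2\le m-1$. For $x\in\X$ and $0\le i<N$, the alternative $(x,i)$ subtracts $\epsilon\sin^2(\pi Ns)$ from the loss of $x$ when $s\in[i/N,(i+1)/N)$. The response is still continuously differentiable. It is convex because $\varphi''=3/2>2\pi^2/16$.

Let $H$ count the plays of $x$ with state in that interval, and let $L=\lfloor T/(r+3)\rfloor$. There is a two-action policy of period $r+3$ that, once per period, plays $x$ in a state whose binary expansion begins with the $r$ digits of $i/N$ followed by $01$. Each such play saves at least $\epsilon/2$. So in the alternative,
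\[
\cp\ge\epsilon(L/2-H)-8 .
\]
Choose $(x,i)$ with $\E_0H\le T/(KN)$. Then~\eqref{eq:kl} holds, because $N^5\ge T/K$. By Markov's inequality, $H\le4T/(KN)$ with probability at least $3/4$ in the base problem, and hence at least $1/2$ in the alternative. For large $T$ we have $4T/(KN)\le L/4$. Since $\cp\ge0$, we conclude that $\E[\cp]\ge\epsilon L/8-4\ge cK^{2/5}T^{3/5}/\log T$. \done

\subsection{Proofs of Theorem~\ref{thm:lower}(b) and Theorem~\ref{thm:hard}}
Both results use one construction. An action with a linear response makes it costly to play any other action more than half of the time, and we hide a good pattern among the balanced ones.

\medskip\noindent\textbf{The construction.} Let $m=2r$, $\lambda=1/(4m^2)$ and $\mu=\lambda/4$. A fixed action $x_0$ has weights $(m-i+1)/m$ and the response $1/2+\lambda(2mz-m-m^2)$. Every other action has loss $1/2$ minus a nonnegative \emph{gain}, defined below.

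Let $b_t=\ind(a_t=x_0)$ for $1\le t\le T$, and $b_t=0$ otherwise. Let $S_t=b_t+\dots+b_{t-m+1}$ and $z_t=w_{x_0}^\top y^{t,x_0}$. Expanding the square gives
\[
\sum_{t=1}^{T+m-1}(S_t^2-mS_t)=\sum_{t=1}^Tb_t\Big(m+2\sum_{l=1}^{m-1}(m-l)b_{t-l}-m^2\Big)=\sum_{t=1}^Tb_t(2mz_t-m-m^2).
\]
So there is a constant $L_0$ such that the total loss of any policy is
\begin{equation}\label{eq:square}
L_0+\lambda\sum_{t=1}^{T+m-1}(S_t-r)^2-(\text{total gain}).
\end{equation}

Fix $0<\tau\le1/m$. Let $G$ be either the hinge $G(z)=z_+$ or the ramp $G(z)=\min\{1,z_+/\tau\}$. Write $y=y^{t,a_t}$, and $|y|$ for its number of ones. In the base problem, each $x\ne x_0$ has weights $\vec1/2$ and gain $\mu G(|y|-r)$. An alternative is specified by $x\ne x_0$ and $\xi\in\{0,1\}^m$ with $\xi_1=1$ and $|\xi|=r$. It gives $x$ the weights $(\vec1+\tau\xi)/2$ and the gain
\[
\mu G\big(|y|-r+\tau(\xi^\top y-r+1)\big),
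\]
which is a function of the weighted count. When $|y|\le r$, all gains in both problems vanish, except that $x$ gains $\epsilon:=\mu G(\tau)$ at $y=\xi$ in the alternative. When $|y|>r$, the two arguments of $G$ differ by at most $\tau r\le1/2$. At such a time $S_t\le m-|y|$, so in both problems the gain is at most $2\mu(|y|-r)\le\frac\lambda2(S_t-r)^2$.

Let $E_x$ count the plays of $x$ with $|y|>r$, and let $H$ count the plays of $x$ with $y=\xi$. Consider the policy of period $m$ that uses only $x$ and $x_0$ and has $y^{m,x}=\xi$. It has $S_t=r$ for $m\le t\le T$, so the middle term of~\eqref{eq:square} is at most $m$. Comparing with it, we get
\begin{equation}\label{eq:two}
\cp\ge\frac\lambda2\sum_{x\ne x_0}E_x-m\ \text{ in the base problem},\qquad
\cp\ge\epsilon\big(\lfloor T/m\rfloor-H\big)-m\ \text{ in the alternative}.
\end{equation}
There are $\binom{m-1}{r-1}\ge2^{m-1}/m$ choices of $\xi$. So if $T\le2^m/(8m)$, then for each $x$ some $\xi$ has $\E_0H\le1/4$.

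\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}(b).} Use the hinge, so that all responses are concave and monotone. Let $m$ be the least even positive integer with $T\le2^m/(8m)$. Let $\tau=(K/T)^{1/3}/m$, so that $\epsilon=(K/T)^{1/3}/(16m^3)$.

Suppose first that $\E_0E_x>1/(100\epsilon^2m^2)$ for all $x\ne x_0$. Then~\eqref{eq:two} gives $\E_0[\cp]\ge cK^{1/3}T^{2/3}$ for large $T$. Otherwise choose $x$ for which this inequality fails, and $\xi$ with $\E_0H\le1/4$. The two problems differ by at most $\epsilon m$ on the plays counted by $E_x$, by $\epsilon$ on those counted by $H$, and nowhere else. So the left side of~\eqref{eq:kl} is at most $6(1/100+\epsilon^2/4)\le1/8$. Hence $H=0$ with probability at least $1/2$ in the alternative, where for large $T$
\[
\E[\cp]\ge\tfrac12\epsilon\lfloor T/m\rfloor-m\ge cK^{1/3}T^{2/3}/\log^4T .
\]
\done

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:hard}.} Use the ramp with $\tau=1/m$, so that $\epsilon=\mu=1/(16m^2)$. The responses have the stated form, with Lipschitz constants $2m\lambda\le1$ and $2m\mu\le1$. When $|y|>r$, the argument of $G$ is at least $1/2\ge\tau$, so the gain is $\mu$ in both problems. The two problems therefore differ only when $x$ is played with $y=\xi$.

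Consider the first $T'=\min\{T,\lfloor2^m/(8m)\rfloor\}$ timesteps, and choose $\xi$ with $\E_0H\le1/4$ over those timesteps. The event $H=0$ has the same probability in both problems, and that probability is at least $3/4$. By~\eqref{eq:two}, the expected CPR of the first $T'$ actions is at least $\frac34\epsilon\lfloor T'/m\rfloor-m$ in the alternative. Replacing those actions by an optimal sequence of length $T'$ changes at most $m$ later losses. So over the full horizon,
\[
\E[\cp]\ge\frac{3}{64m^2}\Big\lfloor\frac{T'}m\Big\rfloor-2m\ge\frac{\min\{T,2^m\}}{256m^4}-3m .
\]
\done

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Because of the abort rule, Algorithm~\ref{alg} computes at most $320n/\delta$ estimates. This gives the bounds on queries and time. By the Azuma--Hoeffding inequality and a union bound, all the estimates are within $\delta$ of the truth with probability at least $1-p$. Assume this event.

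We first show that the algorithm does not abort. As in Appendix~\ref{app:upper}, take $h$ to be continuous and piecewise linear. Let $W_i=w_{i+1}+\dots+w_n$. For $q\in\{0,1\}^i$, the pair $(g(q0^{n-i}),g(q1^{n-i}))$ lies on the curve $z\mapsto(h(z),h(z+W_i))$. Since $h$ is convex or concave with values in $[0,1]$, each coordinate of the curve has total variation at most $2$. So the curve is covered by at most $5/\delta$ squares of side $\delta$. The pairs of estimates lie in the concentric squares of side $3\delta$, each of which meets at most $16$ half-open grid cells. Hence $|R_i|\le80/\delta$.

Now fix $u\in\Q$, and let $u^{(i)}=r_iu_{i+1}\cdots u_n$. Then $u^{(0)}=u$ and $u^{(n)}=r_n$. The strings $u^{(i-1)}$ and $u^{(i)}$ share their last $n-i$ bits, and their prefixes $r_{i-1}u_i$ and $r_i$ are in the same group. So the right side of~\eqref{eq:suffix} for these prefixes is at most $3\delta$, and $|g(u^{(i-1)})-g(u^{(i)})|\le3\delta$. Summing over $i$ and adding the error in the estimate of $g(r_n)$ gives $|\widehat g(u)-g(u)|\le(3n+1)\delta\le\eta$. \done

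\end{document}
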